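# Closed-Loop Distribution-Preserving Integrated Sensing and Communication: Output Feedback in Place of Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-preserving integrated sensing and communication, a sender transmits a message and turns the echo of its signal into a state estimate that has the law of the state. Known schemes pay for this with randomness shared with the receiver. We ask how much of that randomness the echo can supply if the encoder may use it. For finite alphabets, causal or no state information at the encoder, and an echo that reveals the channel output, we give the capacity region in single-letter form. It covers randomized encoders, arbitrary block estimators, every common randomness rate, every total variation budget, and secrecy of the estimate against a rate-limited henchman. In a binary example without common randomness, closing the loop raises the capacity at minimum distortion from zero to the Shannon capacity of the link. For general echoes we give inner and outer bounds. For noncausal state information we determine the secure region of deterministic main channels, which corrects an earlier formula, and we show that the Gel'fand–Pinsker form of our region fails in general.

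## I. Introduction

In integrated sensing and communication (ISAC), every transmission also produces an estimate of the environment. The estimate is passed on to other algorithms, so its statistics matter as well as its accuracy, and it may need protection from other users. Chen, Oechtering, Boche, Skoglund and Luo [1] modelled both demands. Their reconstruction must have the i.i.d. law of the state, up to a total variation budget. It must also be hard to reproduce for an eavesdropper who sees the channel output and is helped by a henchman.

In [2], [3], the capacity-distortion tradeoff of memoryless ISAC was determined without these demands. There the encoder may use the echo but gains nothing from it. Common randomness (CR) in distribution-preserving source coding was studied in [4], [5], and the henchman problem was introduced in [6]. In [1], the echo reaches only the estimator. CR keeps the structure of the codebook from showing in the estimate, a goal close to that of stealth communication [7]. The general results of [1] are inner bounds. Its converses concern deterministic main channels, and deterministic encoders under a stronger distribution constraint. Key generation from feedback is known for wiretap channels [8], [9] and for ISAC with a confidential message [10]. Resolvability with feedback of the approximated output was studied in [11], and the recycling of randomness for resolvability in [12].

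This paper considers the model of [1] with the loop closed, so that past echoes also reach the encoder. Suppose that the channel state information (CSI) is causal or absent and that the echo reveals the output $Y$. We show that the whole cost of distribution preservation in shared randomness is then the constraint
$$I(U,Y;\hat S)\le R_c+H(Y),$$
and we determine the secure region as well. Unlike in [2], [3], feedback increases capacity, although it does not always remove the need for CR. Achievability rests on a soft-covering lemma for codes steered by feedback. The converse controls the joint type of each run of the code, with the receiver's quantized prediction of the next output as the auxiliary variable. We do not determine the region for general noisy echoes with limited CR, or for general channels with noncausal CSI.

## II. Model and Results

All alphabets are finite, rates are nonnegative, and logarithms are to base 2. We write $h_2$ for the binary entropy, $h_2^{-1}$ for its inverse with values in $[0,\frac12]$, $x^+=\max\{x,0\}$, and $\|P-Q\|=\frac12\sum|P-Q|$.

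The pairs $(S_{e,i},S_i)$ of side information and state are i.i.d. with law $P_{S_eS}$. A memoryless channel $P_{YZ|XS}$ delivers $Y$ to the receiver and the echo $Z$ to the sender. Distortion measures map $\mathcal S\times\mathcal S$ to $[0,d_{\max}]$ and are averaged over the block.

**Definition 1.** A code of length $n$ and CR rate $R_c$ consists of

- a message $M$ uniform on $\mathcal M$, common randomness $\Gamma$ uniform on $\mathcal K=[1:\lfloor 2^{nR_c}\rfloor]$, and private randomness $\Omega$ at the sender, independent of each other and of the states;
- encoders $X_i=f_i(M,\Gamma,\Omega,S_e^i,Z^{i-1})$;
- a decoder $\hat M=g(\Gamma,Y^n)$;
- an estimator $\hat S^n=h(M,\Gamma,\Omega,S_e^n,Z^n)$.

The code is *open-loop* if the encoders ignore $Z^{i-1}$.

**Definition 2.** Let $\Delta\in[0,1]$. The pair $(R,R_c)$ is $(D,\Delta)$-achievable if, for every $\epsilon>0$ and all large $n$, there is a code with $|\mathcal M|\ge2^{n(R-\epsilon)}$ and
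$$\Pr\{\hat M\ne M\}\le\epsilon,\qquad \mathbb E\,d(S^n,\hat S^n)\le D+\epsilon,\qquad \|P_{\hat S^n}-P_S^n\|\le\Delta. \tag{1}$$

We say that the echo *reveals the output* if $Y$ is a fixed function of $(S_e,X,Z)$. This includes $Z=Y$, the feedback used in both examples of [1]. Let $\mathcal P$ be the set of distributions
$$P_U\,P_{S_eS}\,P_{X|US_e}\,P_{YZ|XS}\,P_{\hat S|US_eXZ}. \tag{2}$$

**Theorem 1 (Capacity).** *If the echo reveals the output, then $(R,R_c)$ is $(D,0)$-achievable if and only if some $P\in\mathcal P$ with $P_{\hat S}=P_S$ satisfies*
$$R\le I(U;Y),\qquad R_c\ge I(U,Y;\hat S)-H(Y),\qquad D\ge\mathbb E\,d(S,\hat S). \tag{3}$$

The second constraint has a direct meaning. After decoding, the receiver knows at least $I(U,Y;\hat S)$ bits per symbol about the i.i.d. sequence $\hat S^n$, and everything it knows is a function of $(\Gamma,Y^n)$. Moreover,
$$I(U,Y;\hat S)-H(Y)=I(U;\hat S)-I(U;Y)-H(Y|U,\hat S).$$
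So for a given distribution, feedback lowers the CR threshold of [1, Theorem 1] by $H(Y|U,\hat S)$. This term has the form of the feedback key rate in [8], with the estimate in the role of the wiretapper.

*Sketch of the proof:* Each pair $(\gamma,m)$ is assigned a random tree of symbols $u(\gamma,m,y^{i-1})$, and past outputs select the path through it. The receiver can follow the path of every candidate message, so no rate is lost. The branching adds $H(Y|U)$ bits of randomness per symbol, while the rate needed for soft covering rises only from $I(U;\hat S)$ to $I(U,Y;\hat S)$. The converse counts the sequences $\hat s^n$ that are compatible with the receiver's knowledge. Formally, Theorem 1 is the case $\Delta=D_E=0$ of Theorem 3, whose proof is completed in Appendices A–C.

### A. No Common Randomness

Let $C_\infty(D)$ be the maximum of $I(U;Y)$ over $P\in\mathcal P$ with $P_{\hat S}=P_S$ and $\mathbb E\,d\le D$, assuming that such a $P$ exists.

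**Corollary 1.** *If the echo reveals the output, the least CR rate at which $C_\infty(D)$ is $(D,0)$-achievable is the minimum of $(I(U,Y;\hat S)-H(Y))^+$ over the maximizers. It is zero whenever some maximizer has $H(Y)\ge H(S)$.*

This follows from (3) and $I(U,Y;\hat S)\le H(S)$.

### B. Imperfect Preservation

Let $D^*(\Delta)$ be the least distortion at given feasible rates $(R,R_c)$. Setting $D_E=0$ in Theorem 3 gives the following.

**Corollary 2.** *If the echo reveals the output, then $D^*(\Delta)=(1-\Delta)D^*(0)+\Delta D^*(1)$.*

## III. Self-Interference Example

Let $\mathcal X=\mathcal S=\{0,\dots,q-1\}$, with $S$ uniform, no CSI, and Hamming distortion. The data link $P_{Y|X}$ has distinct rows and does not depend on $S$. The radar return $B$ equals $S$, except that with probability $\alpha\in(0,1)$, independently of everything else, it is overwritten by the sender's own symbol $X$. The echo is $Z=(Y,B)$. The smallest possible distortion is $D_0=\alpha(1-1/q)$.

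**Proposition 1.** *Let $D=D_0$ and $\Delta=0$, and evaluate information quantities for uniform $X$.*

*(a) The largest rate is $I(X;Y)$. It is achievable if and only if $R_c\ge I(X;B)-H(Y)$.*

*(b) Let $q=2$, and let the link be a binary symmetric channel (BSC) with crossover probability $p\in(\frac{1-\alpha}2,\frac12)$. Put $\kappa=(1-2p)^2/\alpha^2<1$. Open-loop codes achieve at most $R=\kappa R_c/(1-\kappa)$.*

In case (b) we have $I(X;B)\le1=H(Y)$. Hence, without CR, **the open-loop capacity is $0$ and the closed-loop capacity is $1-h_2(p)$.** On the other hand, for binary $Y$ and general $q$ the threshold in (a) is at least $\alpha\log q-2$. The closed loop can therefore still need arbitrarily much CR.

*Proof.* Given all that the sender knows, $S_i$ has law $P_{S|XB}(\cdot|X_i,B_i)$. Its mode is $B_i$, whose probability exceeds that of any other value by at least $c=(1-\alpha)/(1+(q-1)\alpha)$. Also $\Pr\{B_i\ne S_i\}=D_0$ for every input. Thus every code satisfies
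$$\mathbb E\,d(S^n,\hat S^n)\ge D_0+c\,\mathbb E\,d(B^n,\hat S^n), \tag{4}$$
and so does every $P\in\mathcal P$, with $n=1$.

(a) By (4), a distribution in Theorem 1 has $\hat S=B$. Then $P_{\hat S}=P_S$ holds exactly when $X$ is uniform, so $R\le I(U;Y)\le I(X;Y)$. Since the rows are distinct, the last inequality is tight exactly when $X$ is a function of $U$. In that case $I(U,Y;B)=I(X;B)$.

(b) Take open-loop codes with $\epsilon\to0$. Since $\hat S^n$ is uniform, (4) and Fano's inequality give $H(B^n)\ge n-o(n)$. Given $(M,\Gamma)$, the sequence $Y^n$ has the law of $B^n$ passed through a BSC with crossover probability $(1-\sqrt\kappa)/2$.

Let $\chi(x)=1-h_2(\frac{1-x}2)$. Mrs. Gerber's lemma [13, Sec. 2.1] states that $H(B^n|M,\Gamma)=n(1-\chi(x))$ implies $H(Y^n|M,\Gamma)\ge n(1-\chi(\sqrt\kappa x))$. The function $\chi$ is a power series in $x^2$ with nonnegative coefficients and no constant term, so $\chi(\sqrt\kappa x)\le\kappa\chi(x)$. By Fano's inequality,
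$$\begin{aligned}(1-\epsilon)\log|\mathcal M|-1&\le n-H(Y^n|M,\Gamma)\le\kappa\,(n-H(B^n|M,\Gamma))\\&\le\kappa\,(\log|\mathcal M|+nR_c)+o(n).\qquad\blacksquare\end{aligned}$$

## IV. Secure ISAC

An eavesdropper now knows the code and $Y^n$, but not $\Gamma$. A henchman who sees every variable of the system sends it a message of rate $R_E$ to help it reproduce $\hat S^n$ under a distortion measure $d_E$. As in [6], this amounts to choosing a list $\mathcal L(y^n)\subseteq\mathcal S^n$, from which the henchman picks the best entry.

**Definition 3.** Fix $(R,R_c,R_E,\Delta)$. The secure region $\mathcal C$ is the set of $(D,D_E)\in\mathbb R^2$ for which the codes of Definition 2 can be chosen so that also
$$\mathbb E\min_{a^n\in\mathcal L(Y^n)}d_E(\hat S^n,a^n)\ge D_E-\epsilon \tag{5}$$
for all lists of size at most $2^{nR_E+\sqrt n}$.

The extra $\sqrt n$ bits do not change the henchman's rate. They let it name a type, which avoids a separate treatment of $R_E=0$ and $R_E=R_c$.

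For a distribution $P_{V\hat S}$, let
$$\mathsf D(r|V)=\min\{\mathbb E\,d_E(\hat S,\hat S_E):I(\hat S;\hat S_E|V)\le r\},$$
with $\mathsf D(r|V)=\infty$ for $r<0$. For distributions that contain a further variable $W$, consider the conditions
$$R\le I(U;Y)-H(W|U,Y), \tag{6}$$
$$P_{\hat S}=P_S,\qquad R_c\ge I(U,W;\hat S)-I(U,W;Y), \tag{7}$$
and put
$$\pi(P)=\min\{\mathsf D(R_E|Y),\ \mathsf D(R_E-R_c|U,W,Y)\}. \tag{8}$$

For a family $\mathcal F$ of such distributions, let $\mathcal D_0(\mathcal F)$ be the set of pairs with $D\ge\mathbb E_Pd(S,\hat S)$ and $D_E\le\pi(P)$ for some $P\in\mathcal F$ satisfying (6). Define $\mathcal D_1(\mathcal F)$ in the same way, requiring both (6) and (7). Set
$$\mathcal R(\mathcal F)=(1-\Delta)\operatorname{conv}\mathcal D_1(\mathcal F)+\Delta\operatorname{conv}\mathcal D_0(\mathcal F). \tag{9}$$

We use two families. In $\mathcal P_W$, the last factor of (2) is replaced by $P_{W\hat S|US_eXZ}$, so the sender generates $W$. In $\mathcal P$, we set $W=Y$, and the rate conditions in (6) and (7) become those of (3). In both families $\mathcal D_1$ is nonempty whenever $\mathcal D_0$ is, because $\hat S$ may be drawn independently from $P_S$.

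**Theorem 2 (Inner and outer bounds).** *With causal CSI and any echo,*
$$\mathcal R(\mathcal P_W)\subseteq\mathcal C\subseteq\mathcal R(\mathcal P).$$
*The inner bound is achieved by estimators that output $\hat S_i$ at time $i$. In the outer bound, $|\mathcal U|\le|\mathcal Y||\mathcal S|+4$ suffices.*

The proof is given in Appendices B and C.

**Theorem 3 (Capacity region).** *With causal CSI, $\mathcal C=\mathcal R(\mathcal P)$ whenever the echo reveals the output. The same holds for any echo if $R_c\ge H(S)$ or $\Delta=1$, and then open-loop codes suffice.*

*Proof.* In the first case $W=Y$ is admissible in $\mathcal P_W$. In the other cases take $W$ constant. This gives the same (6) and (8) as $W=Y$. The rate condition in (7) holds automatically if $R_c\ge H(S)$, and plays no role if $\Delta=1$. ∎

The result is stable under small noise in the echo.

**Corollary 3.** *With causal CSI, suppose that some $\varphi(S_e,X,Z)\in\mathcal Y$ differs from $Y$ with probability at most $\varepsilon\le\frac12$, given any value of $(S_e,X)$. Let $\zeta=h_2(\varepsilon)+\varepsilon\log|\mathcal Y|$ and $R\ge\zeta$. Every pair in the outer bound at rates $(R,R_c)$ is achievable at rates $(R-\zeta,R_c+2\zeta)$.*

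*Proof.* Take $W=\varphi(S_e,X,Z)$. Fano's inequality bounds both $H(W|Y)$ and $H(Y|W)$ by $\zeta$. This gives (6) at the new rate. It also gives $I(U,W;\hat S)\le I(U,Y;\hat S)+\zeta$ and $I(U,W;Y)\ge H(Y)-\zeta$, so (7) carries over. Finally, $I(\hat S;\hat S_E|U,Y)\le I(\hat S;\hat S_E|U,W,Y)+\zeta$ implies $\mathsf D(r-2\zeta|U,W,Y)\ge\mathsf D(r|U,Y)$. ∎

### A. Noncausal State Information

In this subsection the encoders know all of $S_e^n$, as in [1]. Let $\mathcal E_0$ be the set of pairs with $D\ge\mathbb E\,d(S,\hat S)$ and $D_E\le\mathsf D(R_E|Y)$ for some $P\in\mathcal P$ with constant $U$ and $R\le H(Y|S_e)$. Let $\mathcal E_1$ be defined in the same way, with the added condition $P_{\hat S}=P_S$.

**Theorem 4 (Deterministic main channel).** *If $Y=y(X,S_e)$ and the CSI is noncausal, then for every $R_c$*
$$\mathcal C=(1-\Delta)\operatorname{conv}\mathcal E_1+\Delta\operatorname{conv}\mathcal E_0.$$
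*Open-loop codes without CR achieve this region.*

The proof is given in Appendix D. For $\Delta=0$, the region in [1, Corollary 4] has no convex hull. Its converse uses concavity of $\mathsf D(R_E|Y)$ in $P_{\hat SY}$. Rate-distortion functions need not be concave in the source law [14], and the next example shows that the hull cannot be omitted.

**Example 1.** Let $S=S_e$ be a uniform bit, $X$ binary, and $Y=Z=(X,S)$. Let both distortions be Hamming, with $R\le1$, $\Delta=0$, $0<R_E<1$ and $0<D\le\frac12$. If $\hat S$ is uniform and $\Pr\{\hat S\ne S\}=p$, then $\hat S\oplus S$ is independent of $S$. Hence
$$\mathsf D(R_E|Y)\le\mathsf D(R_E|S)=\psi(p):=h_2^{-1}\big((h_2(p)-R_E)^+\big),$$
with equality when $X$ is independent of $(S,\hat S)$. Without the hull, no $D_E>0$ would be achievable when $h_2(D)\le R_E$.

Let the estimator randomize, as it does in the scheme of [1]. With probability $2D$ it outputs a fresh uniform sequence, and otherwise it outputs $S^n$. This preserves the law exactly, has distortion $D$, and forces $D_E=2D\,h_2^{-1}(1-R_E)>0$. By Theorem 4, the optimal $D_E$ is the upper concave envelope of $\psi$ at $D$.

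For general channels one might expect Theorem 3 to extend by replacing $P_U$ with $P_{U|S_e}$ and the rate bound $I(U;Y)$ with $I(U;Y)-I(U;S_e)$. The resulting region is not an outer bound.

**Example 2.** Work modulo 3. Let $S=(N,A)$ and $S_e=A$, with $N$ uniform on $\{0,1\}$ and $A$ independent and uniform on $\mathbb Z_3$. The input is $(X_1,X_2)\in\mathbb Z_3\times\{0,1\}$, and
$$Y=Z=(X_1+N,\ X_2+A).$$
Both distortions are the Hamming distortion in the component $N$. Take $R=\log3$, $R_c=D=\Delta=0$ and $R_E<1$.

Send ternary message symbols by $X_{1,i}=M_i+A_{i+1}$ and $X_{2,i+1}=N_i$ for $i<n$. Let $X_{2,1}=0$ and let $X_{1,n}$ be uniform and private. The receiver finds $M_i=Y_{1,i}-Y_{2,i+1}$, and the sender outputs $\hat S^n=S^n$. Given $N^n$, the output $Y^n$ is uniform. It is therefore independent of $N^n$, and $D_E=h_2^{-1}(1-R_E)>0$ is achieved.

The proposed formula allows no $D_E>0$. Indeed,
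$$I(U;Y)-I(U;A)=H(Y|A)-1-I(X;Y|U,A)-I(U;A|Y),$$
and $H(Y|A)\le\log6$. So the rate $\log 3$ forces three things: $Y_1$ is independent of $(A,Y_2)$, $X$ is a function of $(U,A)$, and $I(U;A|Y)=0$. Then
$$I(A;Y_1|U,Y_2)\le I(A;Y_1|Y_2)+I(A;U|Y)=0.$$
Given $(U,A,Y_2)$, the symbol $Y_1$ is uniform on $\{X_1,X_1+1\}$. By the last display this law, and hence $X_1$, is determined by $(U,Y_2)$. Thus $N$ is a function of $(U,Y)$. Since $D=0$, we get $\mathsf D(R_E|U,Y)=0$.

## Appendix A: Two Lemmas

The first lemma extends the usual soft-covering calculation, in which one conditions on the transmitted codeword (see [7]), to tree codes.

**Lemma 1 (Soft covering with feedback).** *Fix $P_{UWV}$ and $\delta>0$, and let $\rho=I(U,W;V)-H(W|U)$. Draw entries $u(j,w^{i-1})$ i.i.d. from $P_U$, for all $j\in[1:L]$, $i\le n$ and $w^{i-1}$. Choose $J$ uniformly and feed $U_i=u(J,W^{i-1})$ to the memoryless channel $P_{WV|U}$. Let $Q$ be the law of $V^n$ given the codebook. If $\liminf\frac1n\log L\ge\rho-\delta$, then*
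$$\Pr\{Q(V^n)>2^{2n\delta}P_V^n(V^n)\}\to0,$$
*where the probability includes the choice of the codebook.*

*Proof.* Each step reads a new entry. Averaged over the codebook, the triples $(U_i,W_i,V_i)$ are therefore i.i.d. with law $P_{UWV}$. Condition on a run $\xi=(j,u^n,w^n,v^n)$. The unread entries remain i.i.d. We have
$$Q(v^n)=\frac1L\sum_{j'}\sum_{\tilde w^n}\prod_{i=1}^nP\big(\tilde w_i,v_i\,\big|\,u(j',\tilde w^{i-1})\big).$$
The terms with $j'\ne j$ have total conditional mean at most $P_V^n(v^n)$.

Group the terms with $j'=j$ by the largest $k\le n$ such that $\tilde w^{k-1}=w^{k-1}$. The factors with $i<k$ are those of the run. The $k$th factor sums over $\tilde w_k$ to at most 1. The later factors use unread entries, and they contribute $\prod_{i>k}P_V(v_i)$ after averaging and summing. Let $p_0$ be the least positive value of $P_V$. Then
$$\mathbb E\left[\frac{Q(v^n)}{P_V^n(v^n)}\,\Big|\,\xi\right]\le1+\frac1{Lp_0}\sum_{k=0}^{n-1}2^{G_k},\qquad G_k=\sum_{i\le k}\log\frac{P(w_i,v_i|u_i)}{P_V(v_i)}.$$

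The increments of $G_k$ are bounded and i.i.d., with mean $H(V)-H(W,V|U)=\rho$. By Kolmogorov's inequality, $\max_kG_k\le n\rho^++n\delta/2$ with probability tending to one. Since $L\ge1$, we have $\log L\ge n(\rho^+-\delta)-o(n)$. For such runs the conditional mean is thus at most $2^{3n\delta/2+o(n)}$. Markov's inequality completes the proof. ∎

Call a tuple of sequences *typical* if its joint type is within $n^{-1/3}$ of $P$ in total variation.

**Lemma 2.**

*(a) $\mathsf D(r|V)$ is jointly continuous in $r\ge0$ and $P_{V\hat S}$.*

*(b) Let $r\in\mathbb R$ and $t<\mathsf D(r|V)$. There is $\tau>0$ such that, for all large $n$ and all $v^n,a^n$,*
$$P^n_{\hat S|V}\big(\{\hat s^n:(v^n,\hat s^n)\text{ typical},\ d_E(\hat s^n,a^n)\le t\}\,\big|\,v^n\big)\le2^{-n(r+\tau)}.$$

*(c) Fix $r\ge0$. For every $v^n$ and joint type $T$ there is a list of at most $2^{nr}$ sequences that reproduces every $\hat s^n$ having joint type $T$ with $v^n$ to within distortion $\mathsf D_T(r|V)+o(1)$, uniformly in $v^n$ and $T$.*

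*Proof.* (a) Lower semicontinuity follows from compactness of the set of test channels. For upper semicontinuity at $r>0$, mix an optimal test channel slightly with a constant one. By convexity it becomes strictly feasible, and so it stays feasible nearby. At $r=0$, some optimal channel depends on $V$ alone, and it is always feasible.

(b) For $r<0$ take $\tau=-r$. Otherwise use (a) to choose $\tau$ with $\mathsf D_{P'}(r+2\tau|V)>t$ for all $P'$ near $P$. Each joint type of $(v^n,\hat s^n,a^n)$ in the event then has $I(\hat S;\hat S_E|V)>r+2\tau$. It contains at most $2^{nH(\hat S|V,\hat S_E)}$ sequences $\hat s^n$, each of probability at most $2^{-nH(\hat S|V)}$. There are polynomially many types.

(c) For $r>0$ this is the conditional type covering lemma [6, Lemma 4]. The normalization $\min_ad_E(s,a)=0$ used there only shifts distortions by a constant on each type class. For $r=0$, apply the best function of $v_i$ to each symbol. ∎

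## Appendix B: Coding Scheme for Theorem 2

Let $(D,D_E)\in\mathcal R(\mathcal P_W)$. There are finitely many distributions $P_\nu\in\mathcal P_W$, called *modes*, and probabilities $\lambda_\nu$ with
$$\sum_\nu\lambda_\nu\mathbb E_{P_\nu}d\le D,\qquad\sum_\nu\lambda_\nu\pi(P_\nu)\ge D_E.$$
All modes satisfy (6). Modes of total weight $1-\Delta$, called *preserving*, also satisfy (7). The sender privately draws one mode for the whole block. We omit the index $\nu$ when working within one mode.

Fix $\epsilon\in(0,1)$ and put $t=\pi(P)-\epsilon$. Choose one $\tau>0$ for which Lemma 2(b) holds in every mode, both for $V=Y$, $r=R_E$ and for $V=(U,W,Y)$, $r=R_E-R_c$. Take $0<\delta<\min\{\tau/2,\epsilon^2\}$, with $\delta<R$ if $R>0$.

*Codebook generation:* Let $R^*=I(U;Y)-H(W|U,Y)\ge R$, and set
$$|\mathcal M|=2^{\lceil n(R-\delta)^+\rceil},\qquad L=2^{\lceil n(R^*-\delta)^+\rceil}.$$
Independently for each mode, draw $u(\gamma,j,w^{i-1})$ i.i.d. from $P_U$, for all $\gamma\in\mathcal K$, $j\in[1:L]$, $i\le n$ and $w^{i-1}$.

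*Encoding:* Pad $M$ with private uniform bits to obtain $J$ uniform on $[1:L]$. At time $i$, set $U_i=u(\Gamma,J,W^{i-1})$ and draw $X_i$ from $P_{X|US_e}$. After observing $Z_i$, draw $W_i$ and a preliminary estimate $\tilde S_i$ from $P_{W\hat S|US_eXZ}$. Averaged over the codebook, these symbols are i.i.d. according to $P$.

*Decoding:* If $R=0$, there is nothing to decode. Otherwise let $Q_{\gamma j}$ be the law of $Y^n$ produced by the tree $(\gamma,j)$. The decoder looks for a unique mode and index $j$ such that
$$Q_{\Gamma j}(Y^n)>2^{n(R^*-\delta/2)}P_Y^n(Y^n).$$
For the true tree, $Q_{\Gamma J}(Y^n)\ge\prod_iP(W_i,Y_i|U_i)$. Since $H(Y)-H(W,Y|U)=R^*$, this tree passes the test with probability tending to one.

Any other tree, of any mode, is independent of $Y^n$ and satisfies $\mathbb E\,Q_{\gamma j}(y^n)=P_Y^n(y^n)$ for its own mode. By Markov's inequality it passes with probability at most $2^{-n(R^*-\delta/2)}$. A union bound shows that the error probability vanishes.

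*Secrecy:* We adapt the concentration argument of [6]. Let $Q_\gamma=\frac1L\sum_jQ_{\gamma j}$. Let $\mathcal G$ be the event that $(U^n,W^n,Y^n,\tilde S^n)$ is typical and $Q_\Gamma(Y^n)\le2^{2n\delta}P_Y^n(Y^n)$. For $V=Y$, Lemma 1 has $\rho=R^*$, so $\Pr(\mathcal G)\to1$. Given the codebook, define
$$F_\gamma(y^n,a^n)=\Pr\{Y^n=y^n,\ \mathcal G,\ d_E(\tilde S^n,a^n)\le t\mid\Gamma=\gamma\}.$$
As functions of the random codebook, the $F_\gamma$ are independent. They vanish if $P_Y^n(y^n)=0$.

For every codebook and key, the law of $\tilde S^n$ given $(U^n,W^n,Y^n)$ is $P^n_{\hat S|UWY}$. Lemma 2(b) therefore gives
$$F_\gamma(y^n,a^n)\le b(y^n):=P_Y^n(y^n)\,2^{n(2\delta+R_c-R_E-\tau)}.$$
Averaged over the codebook, $(Y^n,\tilde S^n)$ is i.i.d. Lemma 2(b) with $V=Y$ then gives
$$\mathbb E F_\gamma(y^n,a^n)\le P_Y^n(y^n)\,2^{-n(R_E+\tau)}\le b(y^n)/|\mathcal K|.$$

Since $2^x\le1+x$ on $[0,1]$, we obtain $\mathbb E\,2^{\sum_\gamma F_\gamma/b}\le e$. Thus $\sum_\gamma F_\gamma>n^2b$ has probability at most $e\,2^{-n^2}$. By a union bound, with probability tending to one the codebook satisfies $\sum_\gamma F_\gamma(y^n,a^n)\le n^2b(y^n)$ for all $y^n$ and $a^n$. For such a codebook and every admissible list, summing over $y^n$ and $a^n\in\mathcal L(y^n)$ gives
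$$\Pr\Big\{\min_{a^n\in\mathcal L(Y^n)}d_E(\tilde S^n,a^n)\le t\Big\}\le\Pr(\mathcal G^c)+2n^2\,2^{\sqrt n+n(2\delta-\tau)}. \tag{10}$$

*Choice of the codebook:* In a preserving mode, (7) is equivalent to $P_{\hat S}=P_S$ and
$$R_c+R^*\ge I(U,W;\hat S)-H(W|U).$$
Apply Lemma 1 with index $(\gamma,j)$ and $V=\hat S$. The law $\tilde Q$ of $\tilde S^n$ given the codebook satisfies
$$\Pr\{\tilde Q(\tilde S^n)>2^{2n\delta}P_S^n(\tilde S^n)\}\to0. \tag{11}$$
By Markov's inequality, we can fix codebooks for which (10) holds in every mode and the following probabilities all vanish: the decoding error, $\Pr(\mathcal G^c)$ and $\Pr\{d(S^n,\tilde S^n)>\mathbb E_Pd+\epsilon\}$ in every mode, and the probability in (11) in every preserving mode. The log-likelihood ratio in (11) is at most a constant times $n$. Hence $\mathrm{KL}(\tilde Q\|P_S^n)\le3n\delta$ for large $n$.

*State estimation:* In a mode that is not preserving, output $\hat S_i=\tilde S_i$. In a preserving mode, use Marton's sequential coupling [15]. With fresh private randomness, draw $\hat S_i$ given $\tilde S_i$ according to a maximal coupling of $\tilde Q(\cdot|\tilde S^{i-1})$ and $P_S$. Given $(\tilde S^{i-1},\hat S^{i-1})$, the symbol $\hat S_i$ has law $P_S$. So $\hat S^n$ has law exactly $P_S^n$. By Pinsker's inequality, Jensen's inequality and the chain rule,
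$$\frac1n\sum_i\Pr\{\hat S_i\ne\tilde S_i\}\le\sqrt{\mathrm{KL}(\tilde Q\|P_S^n)/n}\le2\epsilon.$$

This correction changes the sensing distortion, and the left side of (5) for any list, by at most $2\epsilon d_{\max}$. Averaging over the modes gives $\|P_{\hat S^n}-P_S^n\|\le\Delta$ and sensing distortion at most $D+O(\epsilon)$. By (10), the eavesdropper's distortion is at least $D_E-O(\epsilon)$. Since $\epsilon$ is arbitrary, $(D,D_E)\in\mathcal C$. ∎

## Appendix C: Converse Part of Theorem 2

*Cardinality.* For $P\in\mathcal P$, keep the conditional laws given $U=u$ and vary $P_U$. Let $r=R_E-R_c$. If $r>0$, Lagrange duality gives $\lambda\ge0$ with
$$\mathsf D(r|U,Y)=\sum_uP_U(u)\min_{P_{\hat S_E|\hat SY,U=u}}\big\{\mathbb E[d_E|U=u]+\lambda I(\hat S;\hat S_E|Y,U=u)\big\}-\lambda r.$$
For any other $P_U$, the right side is a lower bound on $\mathsf D(r|U,Y)$. If $r=0$, then $\mathsf D(r|U,Y)$ is itself linear in $P_U$, and if $r<0$ it plays no role. By Carathéodory's theorem, $|\mathcal Y||\mathcal S|+4$ values of $u$ suffice to preserve this linear functional together with $P_{Y\hat S}$, $\mathbb E\,d$, $H(Y|U)$ and $H(\hat S|U,Y)$. Conditions (6) and (7) are unchanged, and $\pi$ does not decrease. We may thus evaluate (9) over a compact family, on which $\pi$ is continuous by Lemma 2(a).

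Now let $(D,D_E)\in\mathcal C$. Take a sequence of codes satisfying (1) and (5) with $\epsilon\to0$, and fix $\eta>0$.

*Step 1: The auxiliary variable.* As $u$ ranges over the strictly positive distributions on $\mathcal Y$, the open sets $\{p:p(y)<2^\eta u(y)\text{ for all }y\}$ cover the simplex. Let $\mathcal U$ index a finite subcover. Choose $U_i=u_i(M,\Gamma,Y^{i-1})\in\mathcal U$ so that
$$\Pr\{Y_i=y\mid M,\Gamma,Y^{i-1}\}\le2^\eta U_i(y)\quad\text{for all }y.$$
Let $\hat u^n(\gamma,y^n)$ be the same sequence computed from the decoded message. It equals $U^n$ when $\hat M=M$. Let $T$ be the random joint type of $(U^n,S_e^n,S^n,X^n,Y^n,Z^n,\hat S^n)$.

*Step 2: Factorization.* Write $e$ for a value of $S_e$. We claim that the following differences tend to zero in probability:
$$\begin{aligned}&T(u,e)-T(u)P(e),\\&T(u,e,x,z)-T(u,e,x)P(z|e,x),\\&T(u,e,x,z,\hat s,s,y)-T(u,e,x,z,\hat s)P(s,y|e,x,z).\end{aligned} \tag{12}$$
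Each is an average of $n$ martingale differences bounded by 1, and so has second moment at most $1/n$. For the first two, condition on $(M,\Gamma,\Omega)$ and on all channel variables before time $i$.

For the third, let $K=(M,\Gamma,\Omega,S_e^n,Z^n)$, which determines $X^n$ and $\hat S^n$. Given $K$, the law of $(S^n,Y^n)$ is proportional to $\prod_iP(s_i|S_{e,i})P(y_i,Z_i|X_i,s_i)$. The pairs $(S_i,Y_i)$ are therefore conditionally independent, with laws $P(\cdot|S_{e,i},X_i,Z_i)$. Since $U_i$ is a function of $(K,Y^{i-1})$, conditioning on $(K,S^{i-1},Y^{i-1})$ proves the claim.

Any distribution for which (12) vanishes has the form (2).

*Step 3: Message rate.* Let $\omega(y^n)=(n+1)^{-|\mathcal Y|}2^{-nH(y^n)}$, where $H(y^n)$ is the empirical entropy. Then $\sum_{y^n}\omega(y^n)\le1$. For each $\gamma$ the decoding sets are disjoint, so
$$\Pr\{\hat M=M,\ P(Y^n|M,\Gamma)\le2^{-n\eta}|\mathcal M|\,\omega(Y^n)\}\le2^{-n\eta}.$$
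By Step 1 and Gibbs' inequality,
$$P(Y^n|M,\Gamma)\le2^{n\eta}\prod_iU_i(Y_i)\le2^{n\eta-nH_T(Y|U)}.$$
Hence $I_T(U;Y)\ge R-3\eta$ with probability tending to one.

*Step 4: Distribution preservation.* For $\theta>0$, call a type *bad* if
$$\|T_{\hat S}-P_S\|>\theta\qquad\text{or}\qquad I_T(U,Y;\hat S)>R_c+H_T(Y)+\theta.$$
Let $\mathcal B$ be the set of $\hat s^n$ for which $(\hat u^n(\gamma,y^n),y^n,\hat s^n)$ has a bad type for some $(\gamma,y^n)$. Types of the first kind contribute $o(1)$ to $P_S^n(\mathcal B)$.

For a type of the second kind, there are at most $2^{n(R_c+H_T(Y))}$ pairs $(\gamma,y^n)$. Each pair yields at most $2^{nH_T(\hat S|U,Y)}$ sequences $\hat s^n$, and each of these has $P_S^n$-probability at most $2^{-nH_T(\hat S)}$. Such a type therefore contributes at most $2^{-n\theta}$. It follows that $P_S^n(\mathcal B)\to0$, and by (1),
$$\Pr\{T\text{ is bad}\}\le\Pr\{\hat M\ne M\}+P_{\hat S^n}(\mathcal B)\le\Delta+o(1).$$

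*Step 5: The henchman.* Let $\mathcal L(y^n)$ contain the lists of Lemma 2(c) for $v^n=y^n$, $r=R_E$ and all joint types. If $R_E\ge R_c$, add the lists for $v^n=(\hat u^n(\gamma,y^n),y^n)$ and $r=R_E-R_c$, for all $\gamma$ and all joint types. The total size is at most a polynomial times $2^{nR_E}$, so the list is admissible. When $\hat M=M$, its best entry has distortion at most $\pi(T)+o(1)$. Therefore
$$D_E\le\mathbb E\,\pi(T)+o(1),\qquad D\ge\mathbb E[\mathbb E_Td]-o(1).$$

*Step 6: The limit.* Along a subsequence, $T$ converges in distribution to a random distribution $T^*$. By Steps 2 and 3, almost surely $T^*\in\mathcal P$ and $I_{T^*}(U;Y)\ge R-3\eta$. The distributions that are not bad form a closed set. Step 4, the portmanteau theorem and $\theta\downarrow0$ thus show that $T^*$ satisfies (7), with $W=Y$, with probability at least $1-\Delta$.

Fix $\mu_1,\mu_2\ge0$. Let $\sigma_j(R')$ be the maximum of $\mu_1D_E'-\mu_2D'$ over $(D',D_E')\in\mathcal D_j(\mathcal P)$ at message rate $R'$. Since $\sigma_1\le\sigma_0$, Step 5 and continuity of $\pi$ give
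$$\mu_1D_E-\mu_2D\le(1-\Delta)\,\sigma_1(R-3\eta)+\Delta\,\sigma_0(R-3\eta).$$
Let $\eta\downarrow0$. By the cardinality bound and compactness, the sets at rate $R$ are nonempty and $\sigma_j(R-3\eta)\to\sigma_j(R)$.

The region $\mathcal R(\mathcal P)$ is the sum of a compact convex set and the quadrant $\{D\ge0,\ D_E\le0\}$. It is therefore the intersection of the half-planes just obtained, and $(D,D_E)\in\mathcal R(\mathcal P)$. ∎

## Appendix D: Proof of Theorem 4

*Converse.* Repeat Appendix C with constant $U$. In Step 2, the first difference vanishes by the law of large numbers. For the second, add all of $S_e^n$ to the conditioning. The third is unchanged.

Replace Step 3 by the following count. Given $(\gamma,s_e^n)$, at most $2^{n(R-3\eta)+o(n)}$ sequences $y^n$ have $H_T(Y|S_e)<R-3\eta$, and each decodes to one message. Since $M$ is independent of $(\Gamma,S_e^n)$, correct decoding with such a type has vanishing probability. Hence $H_T(Y|S_e)\ge R-3\eta$ with probability tending to one.

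Keep only the first kind of bad type in Step 4 and the first group of lists in Step 5. Step 6 then applies with $\mathcal E_j$ in place of $\mathcal D_j(\mathcal P)$.

*Achievability.* Choose modes as in Appendix B, now from the distributions that define $\mathcal E_0$ and $\mathcal E_1$. Let $|\mathcal M|=\lceil2^{n(R-\epsilon)^+}\rceil$. We use the following fact [16, Theorem 1]. If $(S_e^n,Y^n)$ is i.i.d. and $\phi:\mathcal Y^n\to\mathcal M$ is a uniformly random map of rate below $H(Y|S_e)$, then
$$\mathbb E\,\|P_{S_e^n,\phi(Y^n)}-P_{S_e}^n\times\mathrm{Unif}(\mathcal M)\|\to0.$$
This also holds trivially if $|\mathcal M|=1$. Fix maps $\phi$ for which the distance vanishes in all modes at once.

The sender draws a mode. It then draws $X^n$ from $P^n_{X|S_e}$ conditioned on $\phi(Y^n)=M$, choosing arbitrarily if that event has probability zero. This needs no feedback, because $Y_i=y(X_i,S_{e,i})$. The decoder outputs $\phi(Y^n)$, and the estimator draws $\tilde S^n$ from $P^n_{\hat S|S_eXZ}$.

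In each mode, the joint law is within $o(1)$ in total variation of the i.i.d. law with $M=\phi(Y^n)$. This gives reliability and the sensing distortion. Lemma 2(b) with $V=Y$ and a union bound over the list give eavesdropper distortion at least $\mathsf D(R_E|Y)-\epsilon-o(1)$. In a preserving mode, a maximal coupling turns $\tilde S^n$ into a sequence with law exactly $P_S^n$ and changes it with probability $o(1)$. Averaging over the modes completes the proof. ∎
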